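# Equivalent Subproblems with Less Induction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a decision diagram is built by branching, we want to recognize a repeated subproblem before solving it again. Serra (CPAIOR 2020) proved two theorems for this purpose, both about additively separable inequalities on finite domains with a fixed variable order. For one inequality, a recursion gives the interval of right-hand sides that produce the solutions of a node. For multiple inequalities, two comparisons of right-hand sides certify that a new node is equivalent to an explored one, provided that the layer has been populated with certain nodes. We give shorter, self-contained proofs of both theorems under their original hypotheses. First, we define the ends of an interval as a maximum and a minimum over assignments, so that the recursion only regroups their terms. Second, we observe that the two comparisons together round the new right-hand side down with respect to the stored ones. In a populated layer, such rounding preserves the solutions, and the main theorem becomes a chain of four equalities. The proofs use neither induction nor contradiction.

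**Keywords:** Branch-and-Bound · Closure Operators · Decision Diagrams · Integer Programming · Solution Enumeration

## 1 Introduction

A solver that lists all solutions of an integer program may meet the same subproblem many times. Different assignments to the first variables can leave different right-hand sides and yet allow exactly the same completions. If we notice this in time, we can branch once and share the result. The search then produces a decision diagram instead of a tree.

For example, consider $3x_1+5x_2\le\sigma$ on binary variables. The left-hand side takes the values $0$, $3$, $5$, and $8$, and only the position of $\sigma$ among them matters. We can round $\sigma=6$ down to $5$, and every $\sigma\in[5,8)$ gives the same solutions.

Now add an inequality with left-hand side $4x_1+2x_2$. The four assignments produce the vectors

$$(0,0),\qquad(3,4),\qquad(5,2),\qquad(8,6).$$

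The right-hand sides $(6,7)$ and $(9,5)$ each admit just the first three vectors, whereas $(9,7)$ admits all four. Hence, equivalent right-hand sides need not form a product of intervals. Rounding still works, however. We can replace either $(6,7)$ or $(9,5)$ by the coordinatewise maximum of the vectors below it, which is $(5,4)$.

In this paper, we use that operation to derive the results of Serra [10] on equivalent subproblems.

### 1.1 Contribution

We reprove both theorems established in [10], along with their supporting statements. The setting is the same: additively separable inequalities with real data, finite domains, and diagrams in which every path assigns every variable in a fixed order.

First, we obtain the interval recursion for one inequality [10, Theorem 2] by regrouping a maximum and a minimum. This replaces two inductions over the layers. Second, we show that the necessary condition and the dominance elimination for multiple inequalities are together a single rounding equation. Finally, we substitute that equation into a rounding lemma to obtain the main theorem, which says that these conditions imply equivalence in a populated layer [10, Theorem 3].

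The theorems are Serra's, and our contribution is the simpler derivation. No proof below depends on a cited result.

## 2 Decision Diagrams

Let $D_1,\dots,D_n$ be finite non-empty domains, and let $f_l:D_l\to\mathbb R^m$ for $l=1,\dots,n$. We write a system of $m$ additively separable inequalities as

$$f_1(x_1)+\dots+f_n(x_n)\le\rho,$$

where $\rho\in\mathbb R^m$ is the *Right-Hand Side* (RHS). Inequalities and maxima of vectors are coordinatewise, so the maximum of a set of vectors need not belong to that set. We set $\min\emptyset=+\infty$.

For $i=1,\dots,n+1$ and $\sigma\in\mathbb R^m$, let

$$X_i=D_i\times\dots\times D_n,\qquad F_i(x)=\sum_{l=i}^n f_l(x_l),\qquad S_i(\sigma)=\{x\in X_i\mid F_i(x)\le\sigma\}.$$

The set $X_{n+1}$ consists of the empty assignment, on which $F_{n+1}$ is $0$.

A *node* $v$ in *layer* $i$ stands for a subproblem on $x_i,\dots,x_n$. It has an RHS $\rho(v)$ and a *solution set* $S(v)=S_i(\rho(v))$. Nodes in one layer are *equivalent* if their solution sets are equal.

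A *decision diagram* of the system has a root $r$ in layer $1$ and a terminal $t$ in layer $n+1$. The arcs leaving a node in layer $i$ end in layer $i+1$ and carry distinct labels from $D_i$. Every node lies on an $r$–$t$ path, and these paths spell exactly the solutions. The diagram is *reduced* if no two of its nodes are equivalent.

If an $r$–$v$ path spells $(a_1,\dots,a_{i-1})$, then the $v$–$t$ paths spell its feasible completions. We can therefore take $\rho(v)=\rho-\sum_{l<i}f_l(a_l)$ for any such path. Let $D^v$ be the set of labels leaving $v$, and let $v_j$ be the child reached by label $j$. Separating the first arc of a $v$–$t$ path from the rest gives

$$(j,y)\in S(v)\iff j\in D^v\text{ and }y\in S(v_j).\tag{1}$$

**Definition 1 (Explored node).** *We call a node explored once its solution set has been determined.*

As in [10], infeasible nodes are discarded, so the explored nodes that we store have non-empty solution sets. Some of them may come from preprocessing and be unreachable from $r$.

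## 3 Related Work

Bryant [5] showed how to reduce a diagram that has already been built. For one linear inequality on binary variables, Behle [4] and Abío et al. [2] use intervals of RHS values to merge nodes during the construction. Abío and Stuckey [3] extend this to integer variables; see also [1, Proposition 18]. Vandesande et al. [11] derive the validity of such intervals in a machine-checkable proof system.

The ingredients of our proof for one inequality come from this line of work. For positive integer coefficients, Abío et al. show that both thresholds of an interval are attained by assignments [2, Proposition 5]. They also motivate the recursion by intersecting shifted intervals [2, Example 6]. Their formal proof refutes three ways in which the recursion could fail [2, Proposition 7]. It additionally covers arcs that skip layers, which lie outside the setting of [10] and of this paper. As we recall it, Behle [4] already interprets the two ends through longest paths to the true terminal and shortest paths to the false terminal. We take that interpretation as the definition, after which the recursion is the usual one of dynamic programming.

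The closest work is [10], which contains the only proof we know of the theorem for multiple inequalities. It treats lower ends by an induction with a contradiction in each step, and upper ends by a second induction with two cases. Three corollaries of the first induction then prepare the main theorem, whose two assertions are proved by contradiction. That last argument is already short, and we keep its idea of a stored witness for each assignment. We remove the inductions and the dependence on the corollaries. One lemma, applied twice, does the work.

Replacing a bound by the tightest one that admits the same objects is a closure operation of the kind studied with Galois connections [9] and pattern structures [6]. In particular, Kaytoue et al. [7] replace a box by the smallest box containing the same data points; see also [8].

## 4 Prior Result

We need one elementary fact, which is a one-sided variant of that closure property. Let $B\subset\mathbb R^m$ be finite, and suppose that some $b\in B$ satisfies $b\le\sigma$. We *round $\sigma$ down with respect to $B$* by setting

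$$\lfloor\sigma\rfloor_B=\max\{b\in B\mid b\le\sigma\}.$$

**Lemma 1 (Rounding).** *If $\lfloor\sigma\rfloor_B$ is defined and $F_i(x)\in B$ for every $x\in S_i(\sigma)$, then $S_i(\lfloor\sigma\rfloor_B)=S_i(\sigma)$.*

*Proof.* No solution is gained, since $\lfloor\sigma\rfloor_B\le\sigma$. No solution $x\in S_i(\sigma)$ is lost, since $F_i(x)$ is one of the vectors of which $\lfloor\sigma\rfloor_B$ is the maximum. $\square$

## 5 The Case of One Inequality

For $m=1$, the *interval* of a node $v$ in layer $i$ is the set $\{\sigma\in\mathbb R\mid S_i(\sigma)=S(v)\}$. Intuitively, it is the gap between the largest left-hand side that $v$ accepts and the smallest that it rejects.

**Theorem 1 (Serra [10, Theorem 2]).** *In a decision diagram of one additively separable inequality on finite domains, the following holds:*

- *The terminal $t$ has interval $[0,\infty)$.*
- *If $v$ is in layer $i\le n$ and each child $v_j$ has interval $[\beta_j,\gamma_j)$, then $v$ has interval $[\beta,\gamma)$, where*

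$$\beta=\max_{j\in D^v}\{\beta_j+f_i(j)\},$$

$$\gamma=\min\Big\{\min_{j\in D^v}\{\gamma_j+f_i(j)\},\ \min_{j\in D_i\setminus D^v}\{\xi_i+f_i(j)\}\Big\},\qquad \xi_i=\sum_{l=i+1}^n\min_{d\in D_l}f_l(d).$$

We need the lower end again in Section 6, so we treat it for any $m$. For a node $v$ in layer $i$ with $S(v)\neq\emptyset$, we define its *lower end* as

$$\beta(v)=\max\{F_i(x)\mid x\in S(v)\}.$$

**Lemma 2.** *For any number of inequalities:*

*(a) $S(v)\subseteq S_i(\sigma)$ if and only if $\beta(v)\le\sigma$.*

*(b) $S(v)=S_i(\beta(v))$.*

*(c) In a decision diagram, $\beta(t)=0$, and $\beta(v)=\max_{j\in D^v}\{\beta(v_j)+f_i(j)\}$ for $v\ne t$.*

*Proof.* Both sides of (a) say that $F_i(x)\le\sigma$ for all $x\in S(v)$. Part (b) is Lemma 1 with $B=F_i(X_i)$, for which $\lfloor\rho(v)\rfloor_B=\beta(v)$. For (c), we have $\beta(t)=0$ because $F_{n+1}=0$. For $v\ne t$, equation (1) gives

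$$\beta(v)=\max_{j\in D^v}\ \max_{y\in S(v_j)}\{F_{i+1}(y)+f_i(j)\}=\max_{j\in D^v}\{\beta(v_j)+f_i(j)\}.\qquad\square$$

By (a) and (b), $\beta(v)$ is the least RHS with solution set $S(v)$. By (c), it is the vector computed in [10]. This recovers [10, Lemma 1].

*Proof (Theorem 1).* We have $S_i(\sigma)=S(v)$ exactly when $F_i\le\sigma$ on $S(v)$ and $F_i>\sigma$ on the rest of the finite set $X_i$. Hence, every node $v$ has interval $[\beta(v),\gamma(v))$, where

$$\gamma(v)=\min\{F_i(x)\mid x\in X_i\setminus S(v)\}.$$

Lemma 2(c) gives the lower ends, and $\gamma(t)=\min\emptyset=\infty$. For $v\ne t$, we group the assignments $(j,y)\notin S(v)$ by $j$ and use (1). If $j\in D^v$, then $y$ ranges over $X_{i+1}\setminus S(v_j)$, so the least value of $F_i$ in the group is $\gamma(v_j)+f_i(j)$. Otherwise, $y$ ranges over all of $X_{i+1}$, and minimizing each summand separately gives $\xi_i+f_i(j)$. The minimum over all groups is the stated $\gamma$. $\square$

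## 6 The Case of Multiple Inequalities

We now allow any $m$. Let $v$ be an unexplored node in layer $i$, possibly an infeasible one, and let

$$B=\{\beta(u)\mid u\text{ is an explored node in layer }i\}.$$

### 6.1 Necessary Conditions

Serra filters the explored nodes of the layer in two steps:

- A node $u$ satisfies the *necessary condition* if $\beta(u)\le\rho(v)$. We call it a *candidate*.
- A candidate $w$ passes the *dominance elimination* if no candidate has a lower end that exceeds $\beta(w)$ in any coordinate. We call it a *survivor*.

Thus, the lower end of a survivor is a vector of $B$ that lies below $\rho(v)$ and above every other such vector. In other words, for an explored node $w$ in the layer,

$$w\text{ is a survivor}\iff\beta(w)=\lfloor\rho(v)\rfloor_B,\tag{2}$$

where the rounding is defined exactly when there is a candidate.

The main theorem does not need the next statement. We include it to cover [10, Corollaries 1–3].

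**Corollary 1.** *An explored node equivalent to $v$ is a survivor. If no two explored nodes are equivalent, as in a reduced diagram, then there is at most one survivor.*

*Proof.* By Lemma 2(a), the candidates are the explored nodes $u$ with $S(u)\subseteq S(v)$. If $S(w)=S(v)$, then $w$ is a candidate, and every candidate $u$ has $S(u)\subseteq S(w)$ and hence $\beta(u)\le\beta(w)$. Any two survivors have the same lower end by (2), so they are equivalent by Lemma 2(b). $\square$

### 6.2 A Sufficient Condition

By (2), a survivor is equivalent to $v$ as long as rounding with respect to $B$ loses no solution. Serra's hypothesis on the layer supplies what Lemma 1 requires.

**Definition 2 (Populated layer).** *Layer $i$ is populated if $F_i(x)\in B$ for every $x\in X_i$.*

The wording in [10] asks, for each $x$, for an explored node with the minimal solution set containing $x$. This is the same requirement. The smallest set of the form $S_i(\sigma)$ that contains $x$ is $S_i(F_i(x))$, and a node with that solution set has lower end $F_i(x)$. The converse is Lemma 2(b).

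**Theorem 2 (Serra [10, Theorem 3]).** *Consider any number of additively separable inequalities on finite domains, and a node $v$ whose layer is populated. Every survivor is equivalent to $v$. If there is no candidate, then $S(v)=\emptyset$.*

*Proof.* For a survivor $w$, we apply Lemma 2(b), equation (2), and Lemma 1 in turn:

$$S(w)=S_i(\beta(w))=S_i(\lfloor\rho(v)\rfloor_B)=S_i(\rho(v))=S(v).$$

If $v$ has a solution $x$, then $F_i(x)$ belongs to $B$ and is at most $\rho(v)$, so there is a candidate. $\square$

The proof uses $F_i(x)\in B$ only for $x\in S(v)$. It therefore also covers a preprocessing step that omits assignments infeasible at $v$. It does not use that the diagram is reduced, nor that $F_i$ is separable. Separability serves to give the nodes of a layer a common left-hand side and to compute their lower ends by Lemma 2(c).

For the example in Section 1, populating the layer gives $B=\{(0,0),(3,4),(5,2),(8,6)\}$. A node with RHS $(6,3)$ rounds to $(5,2)\in B$ and is merged at once. A node with RHS $(6,7)$ rounds to $(5,4)\notin B$, so it has candidates but no survivor. We explore it and add $(5,4)$ to $B$. A later node with RHS $(9,5)$ also rounds to $(5,4)$ and is merged without branching.

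## 7 Conclusion

This paper gave direct proofs of Serra's equivalence theorems for additively separable inequalities on finite domains. For one inequality, the interval of a node runs from its largest accepted value up to, but excluding, its smallest rejected value. The recursion groups those values by the first variable.

For multiple inequalities, the lower end and the equivalence test are the same operation. Rounding an RHS with respect to the attainable left-hand sides gives the lower end of the node. Rounding it with respect to the stored lower ends identifies the survivor, if there is one. A layer is populated when the second set of vectors contains the first, and then neither rounding changes the solutions.
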